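# Exact limits on the power of ordered residual tests for a Gaussian functional autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of González-Manteiga, Ruiz-Medina and Febrero-Bande for an ARℍ(1) process obtains a Wiener limit by accumulating residuals along a one-parameter family of orthants. We determine how powerful such a Kolmogorov–Smirnov test can be. The process is Gaussian, with a fixed marginal covariance and lag-one canonical correlations bounded away from one. The null hypothesis is simple, and the rule that orders the residuals is chosen independently of the data. Given a nondecreasing sequence $(w_m)$, we ask that, for every $m$, a departure of squared size $r$ in the first $m$ principal components be detected from $O(w_m/r)$ observations. Some deterministic ordering achieves this if and only if $\sum_{j\le m}j^2/w_j=O(\log m)$. Orthants in the eigenbasis achieve it if and only if $\sum_j\{j/(w_j\log(ej))\}^{1/2}<\infty$, and a random ordering does so if and only if $\sum_j1/w_j<\infty$. The optimal deterministic ordering is built from Gaussian multiplicative chaos. Separation rates follow for polynomially decaying eigenvalues.

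## 1. Introduction

The autoregressive Hilbertian process of order one (ARℍ(1) process) is the basic model of functional time series analysis (see [2]). Several Goodness-of-Fit (GoF) tests for it are now available (see, e.g., [1, 4, 8]). One family of tests descends from the residual marked empirical processes of [13, 17], which accumulate the residuals in the order of a real covariate. A multivariate or functional covariate has no natural order. One must be chosen (see [6]), for instance through a random projection (see [3]).

González-Manteiga, Ruiz-Medina and Febrero-Bande [8] make this choice by *inverse subordination*. For each $t\in(0,1)$ they select an orthant of probability $t$ in the eigenbasis of the autocovariance operator. They sum the residuals whose covariate lies in it, and calibrate the resulting Kolmogorov–Smirnov (K–S) statistic by a Wiener process. They state consistency against fixed linear alternatives, without a rate. We ask how much power the best selection of orthants can give, and how much is gained by allowing arbitrary sets.

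The closest earlier results show that a given omnibus test has appreciable local power in only finitely many directions (see [5, 12]). It is also known that the K–S test on the line is not minimax against smooth alternatives (see [10]). We know of no earlier result that optimizes the power over orderings of the covariate.

We solve this problem up to constants for a simple null hypothesis, in the Gaussian model of Assumption A1 below. Let $w_m/r$ be the order of the sample size needed to detect every departure of squared size $r$ in the first $m$ principal components. Theorems 1–3 characterize all attainable sequences $(w_m)$, for three classes of orderings chosen independently of the data. In particular, for every $\epsilon>0$:

| Ordering | Attainable $w_m$ | Not attainable |
|---|---|---|
| Orthants in the eigenbasis | $m^3\log^{1+\epsilon}(em)$ | $m^3\log(em)$ |
| Arbitrary deterministic | $m^3$ | any $o(m^3)$ |
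| Random | $m\log^{1+\epsilon}(em)$ | $m\log(em)$ |

Thus the cost of inverse subordination is at least cubic in the dimension. The best orthants come within about one logarithmic factor of every other deterministic ordering.

The lower bounds for deterministic orderings use Nazarov's theorem on the length of a curve whose convex hull contains a ball (see [7]). The optimal ordering uses Kahane's multiplicative chaos [14]. Its design is guided by the interpretation of chaos as a randomized shift of a Gaussian measure (see [16]). The limit theorems of [8] are not used.

Section 2 introduces the model and reduces the power of the test to the geometry of a curve. Section 3 proves the three characterizations. Separation rates are derived in Section 4, and Section 5 discusses the scope of the results. Two auxiliary proofs are given in the Appendix.

## 2. Preliminaries

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. Let $C$ be a covariance operator with finite trace $\tau$, orthonormal eigenbasis $\{\phi_j\}$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $y_j=\langle y,\phi_j\rangle$ and $g_j(y)=y_j/\sqrt{\lambda_j}$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

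Fix $\rho\in(0,1)$, and let $\mathcal G$ be the set of bounded operators $\Gamma$ with $\Gamma C\Gamma^*\preceq\rho^2C$.

**Assumption A1.** For some $\Gamma\in\mathcal G$, the observations come from the process
$$Y_i=\Gamma Y_{i-1}+\varepsilon_i=\sum_{k\ge0}\Gamma^k\varepsilon_{i-k},\qquad i\in\mathbb Z,$$
where the $\varepsilon_i$ are independent $\mathcal N(0,C_\Gamma)$ variables and $C_\Gamma=C-\Gamma C\Gamma^*$. The null hypothesis is $H_0:\Gamma=\Gamma_0$, where $\Gamma_0C\Gamma_0^*\preceq\rho_0^2C$ for some $\rho_0<\rho$.

The series $\sum_k\Gamma^kC_\Gamma\Gamma^{*k}$ telescopes to $C$. Hence $Y$ is stationary with marginal law $\mathcal N(0,C)$, and the scores $g_j=g_j(Y_0)$ are independent standard normal variables. Inverse subordination requires the marginal law, so we keep it known and fixed. The null operator can be zero, or any operator of norm less than $\rho$ that commutes with $C$.

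Put $S=(\Gamma-\Gamma_0)C^{1/2}$. Departures from $H_0$ are measured by
$$D_m(\Gamma)=\sum_{j\le m}\|S\phi_j\|^2,\qquad D(\Gamma)=\sum_{j\ge1}\|S\phi_j\|^2=\mathbb E\|(\Gamma-\Gamma_0)Y_0\|^2 .$$
The letters $K$ and $c$ denote positive constants that may change from line to line. In statements about the test they may depend on $C,\Gamma_0,\rho$, the level and the target power.

### 2.1. Orderings and their barycenter curves

Suppose that the residuals are summed over sets $A_t$, $0<t<1$. Under $H_0$, the normalized sums have covariance $C_{\Gamma_0}P(Y_0\in A_s\cap A_t)$. This equals $C_{\Gamma_0}\min(s,t)$ exactly when $A_t$ has probability $t$ and the sets are nested up to null sets. In that case $A_t=\{u\le t\}$ almost surely, where $u(y)=\inf\{t\in\mathbb Q\cap(0,1):y\in A_t\}$ and $\inf\emptyset=1$.

Accordingly, an *ordering* is a Borel map $u:\mathbb H\to[0,1]$ such that $u(Y_0)$ is uniform. It is an *orthant ordering* if, for every $t\in(0,1)$, up to a null set,
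$$\{u\le t\}=\{y:\ g_j(y)\le z_j(t)\text{ for all }j\},\qquad z_j(t)\in(-\infty,\infty]. \tag{1}$$
This includes every version of the inverse subordinator of [8, Section 2.2] that has the Wiener covariance. A *random ordering* is a jointly measurable family of orderings, one of which is drawn independently of the data. Its power is averaged over the draw.

The *barycenter curve* of an ordering is the $\mathbb H$-valued curve with coordinates
$$b_j(t)=\mathbb E\big[g_j\mathbf 1\{u(Y_0)\le t\}\big],\qquad 0\le t\le1 .$$
It satisfies $b(0)=b(1)=0$. We write $b(I)$ for its increment over an interval $I=(s,t]$, and use the same notation for other functions of $t$. Define the nonincreasing sequence $(\kappa_m)$ by
$$\kappa_m^2=\min\Big\{\mathbb E\max_t\langle\theta,b(t)\rangle^2:\ \theta\in\operatorname{span}(\phi_1,\dots,\phi_m),\ \|\theta\|=1\Big\}. \tag{2}$$
The expectation refers to the draw of a random ordering and is otherwise omitted. Note that $\kappa_1\le1$.

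The first lemma is the standard level-one inequality.

**Lemma 1.** *For every ordering and every interval $I$, $\|b(I)\|\le|I|\sqrt{2\log(1/|I|)}$.*

**Proof.** For finitely supported $\theta$, Jensen's inequality gives
$$\frac{\langle\theta,b(I)\rangle}{|I|}\le\log\mathbb E\big[e^{\sum_j\theta_jg_j}\mid u(Y_0)\in I\big]\le\frac{\|\theta\|^2}2+\log\frac1{|I|}.$$
Let $\theta$ tend to $b(I)/|I|$. ∎

The second is a form of Nazarov's theorem [7, Theorem 5.1]. A proof is recalled in Appendix B.

**Lemma 2.** *Let $\gamma$ be a continuous curve of length $L$ in $\mathbb R^d$ that starts at the origin. Some unit vector $\theta$ satisfies $\max_t|\langle\theta,\gamma(t)\rangle|\le128\,L\,d^{-3/2}$.*

### 2.2. Power of the ordered residual test

Given an ordering $u$, put
$$V_n(t)=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\Gamma_0Y_{i-1})\mathbf 1\{u(Y_{i-1})\le t\},\qquad T_n=\sup_{0\le t\le1}\|V_n(t)\| .$$
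Let $W$ be the $\mathbb H$-valued Wiener process with covariance operator $C_{\Gamma_0}$. Fix $0<\alpha<\beta<1$. The test rejects when $T_n>c_\alpha$, where $c_\alpha$ is the upper $\alpha$-quantile of the continuous law of $\sup_t\|W(t)\|$.

Since $\mathbb E_\Gamma V_n(t)=\sqrt n\,Sb(t)$, the power is governed by
$$\delta=\delta(u,\Gamma)=\max_t\|Sb(t)\| .$$
The next lemma makes this precise, uniformly over deterministic orderings. It is proved in Appendix A.

**Lemma 3.** *Under Assumption A1, the following hold.*

*(a) For all $n$, $u$ and $\Gamma\in\mathcal G$, $P_\Gamma(T_n\le c_\alpha)\le K/(n\delta^2)$.*

*(b) Let $u_n$ be orderings, and let $\Gamma_n\in\mathcal G$ satisfy $D(\Gamma_n)\log^2n\to0$. Under $\Gamma_n$,*
$$|T_n-T_n'|\le\sqrt n\,\delta(u_n,\Gamma_n)+o_P(1),$$
*where $T_n'$ converges in law to $\sup_t\|W(t)\|$. In particular, the test has asymptotic level $\alpha$.*

**Lemma 4.** *Under Assumption A1, there is $c_1>0$ with the following property. Let $n\to\infty$, possibly along a subsequence. Let $u_n$ be deterministic or random orderings, and let $m_n\ge1$ and $r_n>0$ satisfy*
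$$r_n\log^2n\to0,\qquad n\,r_n\,\kappa_{m_n}^2(u_n)\le c_1 .$$
*For all large $n$, the power is less than $\beta$ at some $\Gamma_n\in\mathcal G$ with*
$$D_{m_n}(\Gamma_n)=D(\Gamma_n)=r_n,\qquad\|\Gamma_n-\Gamma_0\|_{\mathrm{HS}}^2\le r_n/\lambda_{m_n}.$$

**Proof.** Let $\theta$ attain the minimum in (2), and set
$$\Gamma_ny=\Gamma_0y+\sqrt{r_n}\,\langle C^{-1/2}\theta,y\rangle\phi_1 . \tag{3}$$
The stated identities and norm bound are immediate. Moreover,
$$\|C^{1/2}\Gamma_n^*x\|\le\big(\rho_0+\sqrt{r_n/\lambda_1}\big)\|C^{1/2}x\|,$$
so $\Gamma_n\in\mathcal G$ for large $n$.

Put $\epsilon=(\beta-\alpha)/3$, and choose $c_0>0$ with $P(\sup_t\|W(t)\|\ge c_\alpha-\sqrt{c_0})\le\alpha+\epsilon$. Lemma 3(b) holds along every sequence of orderings. The power at $\Gamma_n$ is therefore at most $\alpha+\epsilon+o(1)$, uniformly over deterministic orderings with $n\delta^2\le c_0$.

Take $c_1=\epsilon c_0$. Since $\mathbb E[n\delta^2]=nr_n\kappa_{m_n}^2$, Markov's inequality gives $P(n\delta^2>c_0)\le\epsilon$. The power is thus at most $\alpha+2\epsilon+o(1)$. ∎

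**Remark 1.** Lemma 4, and hence every lower bound below, also holds for the projected statistic $\mathcal T(h)=\sup_t|\langle V_n(t),h\rangle|/s_n(h)$ of [8], with its Brownian critical value. Here $h\ne0$ is fixed or drawn independently, and $s_n^2(h)$ is the mean square of the projected residuals. Indeed, the proof of Lemma 3(b) applies to $\langle V_n,h\rangle$. In probability, $s_n^2(h)$ tends to the positive number $\langle C_{\Gamma_0}h,h\rangle\ge(1-\rho^2)\lambda_1h_1^2$. The drift under (3) is parallel to $\phi_1$, so the standardized drift is at most $K\sqrt n\,\delta$ for every $h$.

Let $w=(w_m)$ be positive and nondecreasing. An ordering *attains* $w$ if there is a constant $K_w$ such that, for all $n,m\ge1$ and $\Gamma\in\mathcal G$,
$$nD_m(\Gamma)\ge K_ww_m\quad\Longrightarrow\quad P_\Gamma(T_n>c_\alpha)\ge\beta .$$
Applying Lemma 4 with $m$ fixed and $r_n=K_ww_m/n$ gives the necessary condition
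$$1/w_m\le(K_w/c_1)\,\kappa_m^2,\qquad m\ge1. \tag{4}$$

From now on, $(a_j)$ denotes a nonnegative, nonincreasing sequence with $a_1>0$. An ordering *dominates* $(a_j)$ if some probability measure $\nu$ on $[0,1]$ satisfies
$$\int\langle\theta,b(t)\rangle^2\,\nu(dt)\ge\sum_ja_j^2\theta_j^2,\qquad\theta\in\mathbb H. \tag{5}$$
By continuity, it suffices to check (5) for finitely supported $\theta$. Summing (5) over $\theta=S^*\phi_k$, $k\ge1$, gives $\delta^2\ge\sum_ja_j^2\|S\phi_j\|^2\ge a_m^2D_m(\Gamma)$. By Lemma 3(a), a dominating ordering therefore satisfies
$$n\,a_m^2D_m(\Gamma)\ge K\quad\Longrightarrow\quad P_\Gamma(T_n>c_\alpha)\ge\beta . \tag{6}$$

## 3. Attainable sample sizes under simple $H_0$

Each theorem of this section consists of a bound on $(\kappa_j)$ and a matching construction. Its first assertion then follows from (4) and (6), taking $a_j$ to be a small multiple of $w_j^{-1/2}$. We use the blocks $B_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$, and write $\Pi_k$ for the projection onto the coordinates in $B_k$.

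### 3.1. Arbitrary deterministic orderings

**Theorem 1.** *Under Assumption A1, a positive nondecreasing sequence $w$ is attained by some deterministic ordering if and only if*
$$\sup_{m\ge1}\frac1{\log(em)}\sum_{j\le m}\frac{j^2}{w_j}<\infty .$$
*More precisely, the following hold with absolute constants.*

*(i) Every deterministic ordering satisfies $\sum_{j\le m}j^2\kappa_j^2\le K\log(em)$ for all $m$.*

*(ii) If $\sum_{j\le m}j^2a_j^2\le\log(em)$ for all $m$, then some deterministic ordering dominates $(ca_j)$.*

**Proof.** For (i), Lemma 1 bounds the energy of a polygonal approximation of $b$, and Lemma 2 shows how much of that energy each block uses. For (ii), we make part of $b$ a trigonometric curve by sampling the rank of an observation from a multiplicative chaos generated by its scores.

*(i)* Fix $d\ge0$ and put $N=4^{d+1}$. Let $\bar b$ be the polygonal interpolant of $b$ at the points $i/N$, and let $L_k$ be the length of $\Pi_k\bar b$. By Lemma 1 and the Cauchy–Schwarz inequality,
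$$\max_t\|b(t)-\bar b(t)\|\le\frac{\sqrt{2\log N}}N,\qquad
\sum_kL_k^2\le N\sum_{i=1}^N\Big\|b\Big(\frac iN\Big)-b\Big(\frac{i-1}N\Big)\Big\|^2\le2\log N .$$
Lemma 2, applied to $\Pi_k\bar b$, gives
$$\kappa_{2^{k+1}}\le128\,L_k2^{-3k/2}+\sqrt{2\log N}/N .$$
Since $(\kappa_j)$ is nonincreasing,
$$\sum_{j<2^{d+2}}j^2\kappa_j^2\le1+32\sum_{k\le d}8^k\kappa_{2^{k+1}}^2\le K\Big(1+\frac{8^{d+1}}{N^2}\Big)\log N\le K(d+1).$$
This proves (i).

*(ii) Step 1: the chaos.* For $l\in B_k$, put $\sigma_l=2^ka_{2^{k+1}}/\sqrt8$, and let $s_k=\sum_{l\in B_k}\sigma_l^2$. By monotonicity of $(a_j)$,
$$\frac{\sigma_l}l\ge\frac{a_{2l}}6\ge\frac{a_{2l+1}}6,\qquad
\sum_{k\le d}s_k\le\frac18\sum_{j<2^{d+1}}j^2a_j^2\le\frac{d+1}4 . \tag{7}$$
Define
$$X_d(s)=\sum_{1\le l<2^{d+1}}\sigma_l\big(g_{2l}\cos2\pi ls+g_{2l+1}\sin2\pi ls\big),\qquad f_d(s)=e^{X_d(s)-\mathbb EX_d(s)^2/2},$$
and put $\mu_d(t)=\int_0^tf_d(s)\,ds$ and $Z_d=\mu_d(1)$.

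For $0<|s|\le1/2$ we have $|\sum_{l\in B_k}\cos2\pi ls|\le1/(2|s|)$. Summation by parts and (7) then give
$$\mathbb E[X_d(0)X_d(s)]\le\sum_{k\le d}s_k\min\Big(1,\frac{2^{-k-1}}{|s|}\Big)\le\frac14\sum_{k\ge0}\min\Big(1,\frac{2^{-k-1}}{|s|}\Big)\le\frac14\log_2\frac1{|s|}+\frac12 .$$
Hence
$$\mathbb EZ_d^2=\int_{-1/2}^{1/2}e^{\mathbb E[X_d(0)X_d(s)]}ds\le e^{1/2}\int_{-1/2}^{1/2}|s|^{-1/2}ds<5. \tag{8}$$
For each $t$, the martingale $\mu_d(t)$ therefore converges almost surely and in $L^2$.

Set $\mu(t)=\liminf_d\mu_d(t)$ and $F(t)=\mu(t)/(1+\mu(1))$, with $F=0$ on the null set where $\mu(1)=\infty$. Then $F$ is nondecreasing, takes values in $[0,1]$ and does not depend on $g_1$. Since $\mathbb E\mu(t)=t$, the function $\mathbb EF(t)$ is continuous.

*Step 2: correlations with the scores.* Fix $l<2^{d+1}$, and put
$$\zeta_l=g_{2l}+\mathrm ig_{2l+1},\qquad \hat f=\int_0^1e^{2\pi\mathrm ils}f_d(s)\,ds .$$
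Multiplying every $\zeta_k$ by $e^{2\pi\mathrm iks}$ preserves the Gaussian law and $Z_d$, and translates $f_d$ by $s$. Consequently,
$$\mathbb E\frac{\zeta_lf_d(s)}{1+Z_d}=\gamma_{l,d}\,e^{2\pi\mathrm ils},\qquad\text{where }\gamma_{l,d}=\mathbb E\frac{\zeta_l\overline{\hat f}}{1+Z_d}. \tag{9}$$
The operator $\partial=\partial/\partial g_{2l}+\mathrm i\,\partial/\partial g_{2l+1}$ satisfies $\partial\overline{\hat f}=\sigma_lZ_d$ and $\partial Z_d=\sigma_l\hat f$. Gaussian integration by parts and the bound $|\hat f|\le Z_d$ give
$$\gamma_{l,d}=\sigma_l\,\mathbb E\Big[\frac{Z_d}{1+Z_d}-\frac{|\hat f|^2}{(1+Z_d)^2}\Big]\ge\sigma_l\,\mathbb E\frac{Z_d}{(1+Z_d)^2}\ge\frac{\sigma_l}{(1+\mathbb EZ_d^2)^2}\ge\frac{\sigma_l}{36}.$$
The second inequality is Jensen's inequality under the probability measure $Z_d\,dP$, and the third is (8).

Integrate (9) over $[0,t]$ and let $d\to\infty$. By dominated convergence, there are real numbers $\gamma_l\ge\sigma_l/36$ such that
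$$\mathbb E[g_{2l}F(t)]=\gamma_l\frac{\sin2\pi lt}{2\pi l},\qquad\mathbb E[g_{2l+1}F(t)]=\gamma_l\frac{1-\cos2\pi lt}{2\pi l}. \tag{10}$$

*Step 3: the ordering.* Regard $F(t)$ and the $g_j$ as functions on $\mathbb H$, and consider the increasing sets
$$A_t=\{2\Phi(|g_1|)-1\le F(t)/2\},\qquad0\le t\le1 .$$
They lie in $\{|g_1|\le z_*\}$, where $z_*=\Phi^{-1}(3/4)$, and have probability $\mathbb EF(t)/2$. Define
$$v(y)=\begin{cases}\inf\{t\in\mathbb Q\cap[0,1]:y\in A_t\},&y\in A_1,\\ 2+\Phi(g_1(y)),&y\notin A_1.\end{cases}$$
The distribution function $\Psi$ of $v(Y_0)$ is continuous, so $u=\Psi\circ v$ is an ordering. Up to null sets, $\{u\le\Psi(t)\}=A_t$ for $t\in[0,1]$, and $\{u\le3/4\}=\{g_1\le z_*\}$.

It follows that $b(3/4)=-\varphi(z_*)\phi_1$. For $t\in[0,1]$, we have $b_1(\Psi(t))=0$ by symmetry, and $b_j(\Psi(t))=\frac12\mathbb E[g_jF(t)]$ for $j\ge2$. By (10) and orthogonality of the trigonometric system,
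$$\int_0^1\langle\theta,b(\Psi(t))\rangle^2dt\ge\sum_{l\ge1}\frac{\gamma_l^2}{32\pi^2l^2}\big(\theta_{2l}^2+\theta_{2l+1}^2\big)\ge c\sum_{j\ge2}a_j^2\theta_j^2,$$
where the last step uses (7). Let $\nu$ be the average of the point mass at $3/4$ and the image under $\Psi$ of Lebesgue measure on $[0,1]$. Since $a_1\le1$, (5) holds for $(ca_j)$. ∎

### 3.2. Orthant orderings

For orthants, the lengths of the blocks of $b$ obey a constraint on their weighted sum, which is stronger than the constraint on their squares used above.

**Theorem 2.** *Under Assumption A1, a positive nondecreasing sequence $w$ is attained by some orthant ordering if and only if*
$$\sum_{j\ge1}\Big(\frac j{w_j\log(ej)}\Big)^{1/2}<\infty .$$
*More precisely, the following hold with absolute constants.*

*(i) Every orthant ordering satisfies $\sum_j\kappa_j\sqrt{j/\log(ej)}\le K$.*

*(ii) If $\sum_ja_j\sqrt{j/\log(ej)}\le1$, then some orthant ordering dominates $(ca_j)$. If also $\sum_j\lambda_j\log(ej)<\infty$, its corners $\sum_j\sqrt{\lambda_j}\,z_j(t)\phi_j$ belong to $\mathbb H$ for all $t\in(0,1)$.*

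**Proof.** For (i), we bound the total variations of the coordinates of $b$. For (ii), the corner makes two monotone passes whose difference is a Haar system.

Define $\eta(q)=\varphi(z)/\Phi(z)$, where $\Phi(z)=e^{-q}$. This is an increasing homeomorphism of $[0,\infty)$. The usual normal tail estimates give
$$\eta(q)\asymp q\sqrt{\log(e/q)}\quad(0<q\le1),\qquad\eta(q)\le Kq\quad(q\ge1). \tag{11}$$
For the orthant (1), put $q_j(t)=-\log\Phi(z_j(t))$. By independence of the scores,
$$\sum_jq_j(t)=\log(1/t),\qquad b_j(t)=-t\,\eta(q_j(t)). \tag{12}$$

*(i)* For $s<t$, nestedness gives $\prod_j\Phi(\min\{z_j(s),z_j(t)\})=\prod_j\Phi(z_j(s))>0$. So each $z_j$ is nondecreasing, and $h_j=\eta\circ q_j$ is nonincreasing. Therefore
$$th_j(t)-sh_j(s)\le(t-s)h_j(t)\le\int_s^th_j .$$
Since $b_j$ is continuous and vanishes at both endpoints, its total variation $\ell_j$ is at most $2\int_0^1h_j$.

Treating $q\ge j^{-3}$ and $q<j^{-3}$ separately in (11) gives $\eta(q)\le K(q\sqrt{\log(ej)}+j^{-2})$. By (12),
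$$\sum_j\frac{\ell_j}{\sqrt{\log(ej)}}\le K\int_0^1\log\frac1t\,dt+K\sum_jj^{-2}\le K. \tag{13}$$
The curve $\Pi_kb$ has length at most $\sum_{j\in B_k}\ell_j$. Lemma 2 gives $\kappa_{2^{k+1}}\le128\cdot2^{-3k/2}\sum_{j\in B_k}\ell_j$, and hence
$$\sum_{j\in B_{k+1}}\kappa_j\sqrt{\frac j{\log(ej)}}\le K\sum_{j\in B_k}\frac{\ell_j}{\sqrt{\log(ej)}} .$$
Summing over $k$ and using (13) proves (i).

*(ii)* Put $v_j=a_j\sqrt j+j^{-2}$. Monotonicity of $(a_j)$ and the hypothesis give $v_j\le3\sqrt{\log(ej)}/j$. By (11), there is an absolute constant $K_1$ with
$$\sum_j\eta^{-1}(5v_j)\le K\sum_j\frac{v_j}{\sqrt{\log(ej)}}\le K_1 . \tag{14}$$

For $j=2^k+i\in B_k$, let $x_j<x_j'<x_j''$ be the left endpoint, midpoint and right endpoint of $[i2^{-k},(i+1)2^{-k}]$. On $[0,1]$, define
$$H_j^+(s)=\mathbf 1\{s\ge x_j\}+\mathbf 1\{s\ge x_j''\},\qquad H_j^-(s)=2\cdot\mathbf 1\{s\ge x_j'\}.$$
The differences $H_j=H_j^+-H_j^-$ are the Haar functions. They are orthogonal to each other and to the constants, and $\int H_j^2=2^{-k}\ge1/j$. Set
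$$h_j^+(s)=v_j\big(5-H_j^+(s)\big),\qquad h_j^-(s)=v_j\big(3-H_j^-(s)\big).$$
Both are nonincreasing in $s$, and $v_j\le h_j^-\le3v_j\le h_j^+\le5v_j$.

The sequences $(\eta^{-1}(h_j^\pm(s)))_j$ thus form a coordinatewise totally ordered subset of $\ell^1$. On this subset, $q\mapsto\sum_jq_j$ is an isometry into $(0,K_1]$, by (14). Extend its inverse to the closure of its range by continuity, across the gaps linearly, and beyond both ends by scaling the extreme sequences. This gives a coordinatewise nondecreasing curve $q[x]$, $x>0$, with $\sum_jq_j[x]=x$. The choice $q(t)=q[\log(1/t)]$ defines nested orthants of probability $t$, and hence an orthant ordering.

By (12), there are monotone functions $t^\pm(s)\ge e^{-K_1}$ such that $b(t^\pm(s))=-t^\pm(s)h^\pm(s)$. Let $\nu$ be the average of the images of Lebesgue measure under $t^+$ and $t^-$. Since $h_j^--h_j^+=v_j(H_j-2)$,
$$\int\langle\theta,b\rangle^2d\nu\ge\frac{e^{-2K_1}}4\int_0^1\Big(\sum_j\theta_jv_j\big(H_j(s)-2\big)\Big)^2ds\ge\frac{e^{-2K_1}}4\sum_j\frac{v_j^2}j\theta_j^2\ge\frac{e^{-2K_1}}4\sum_ja_j^2\theta_j^2 .$$

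Finally, $v_j\ge j^{-2}$ and (11) give $c(t)j^{-3}\le q_j(t)\le\log(1/t)$ for some $c(t)>0$. Hence $|z_j(t)|\le K(t)\sqrt{\log(ej)}$, which proves the assertion about the corners. ∎

**Remark 2.** An arbitrary selection of orthants can do much worse. If $z_1(t)=z_2(t)$ for all $t$, then $b_1=b_2$ and $\kappa_2=0$. By (4), such an ordering attains no sequence $w$, although its test has the correct asymptotic level.

### 3.3. Random orderings

The alternative (3) is adapted to the ordering. It cannot be adapted to the outcome of an independent draw. What remains is a square-summability constraint, in the spirit of [5, 12].

**Theorem 3.** *Under Assumption A1, a positive nondecreasing sequence $w$ is attained by some random ordering if and only if $\sum_j1/w_j<\infty$. More precisely, the following hold.*

*(i) Every random ordering satisfies $\sum_j\kappa_j^2\le K$, with $K$ absolute.*

*(ii) If $\sum_ja_j^2\le1$, then a Gaussian random projection of the standardized scores satisfies (6), with $K$ independent of $(a_j)$.*

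**Proof.** *(i)* Expanding $t$ in base two gives
$$\max_t|b_j(t)|\le\sum_{l\ge1}\Big(\sum_{|I|=2^{-l}}b_j(I)^2\Big)^{1/2},$$
where the inner sum runs over dyadic intervals. By Minkowski's inequality and Lemma 1, every ordering satisfies
$$\Big(\sum_j\max_tb_j(t)^2\Big)^{1/2}\le\sum_{l\ge1}\Big(\sum_{|I|=2^{-l}}\|b(I)\|^2\Big)^{1/2}\le\sum_{l\ge1}\big(2^{1-l}\,l\log2\big)^{1/2}<\infty .$$
Now use $\kappa_j^2\le\mathbb E\max_tb_j(t)^2$.

*(ii)* Let $\xi\in\mathbb H$ have independent $\mathcal N(0,a_j^2)$ coordinates, and put $u(y)=\Phi\big(\sum_j\xi_jg_j(y)/\|\xi\|\big)$. The series converges almost surely. For this ordering,
$$b(t)=-\varphi(\Phi^{-1}(t))\frac{\xi}{\|\xi\|},\qquad\delta^2=\frac{\|S\xi\|^2}{2\pi\|\xi\|^2}.$$
Let $\sigma^2=\mathbb E\|S\xi\|^2\ge a_m^2D_m(\Gamma)$, and let $0<\epsilon<1$. Since $\|S\xi\|^2$ is a nonnegative combination of independent $\chi_1^2$ variables,
$$P\big(\|S\xi\|^2\le\epsilon\sigma^2\big)\le e\,\mathbb Ee^{-\|S\xi\|^2/(\epsilon\sigma^2)}\le e(1+2/\epsilon)^{-1/2}\le2\sqrt\epsilon .$$
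Also, $P(\|\xi\|^2\ge1/\epsilon)\le\epsilon$. Lemma 3(a) therefore gives
$$P_\Gamma(T_n\le c_\alpha)\le3\sqrt\epsilon+\frac K{n\epsilon^2a_m^2D_m(\Gamma)} .$$
Choosing $3\sqrt\epsilon=(1-\beta)/2$ proves (6). ∎

## 4. Separation rates for Hilbert–Schmidt alternatives

In [8], consistency is studied for alternatives such that $\Gamma-\Gamma_0$ is a Hilbert–Schmidt operator. We now consider a ball of such alternatives. Fix $R>0$, and define the largest departure that the test can miss by
$$r_n^*=\sup\big\{D(\Gamma):\ \Gamma\in\mathcal G,\ \|\Gamma-\Gamma_0\|_{\mathrm{HS}}\le R,\ P_\Gamma(T_n>c_\alpha)<\beta\big\},$$
with $\sup\emptyset=0$. Constants may now depend on $R$.

**Assumption A2.** For some $p>1$, $\lambda_j\asymp j^{-p}$.

**Theorem 4.** *Under Assumptions A1–A2, the following hold.*

*(i) Deterministic orderings that may depend on $n$ satisfy $r_n^*\ge c(n\log n)^{-p/(p+3)}$ for large $n$. This order is attained by orthant orderings depending on $n$.*

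*(ii) Every fixed deterministic ordering satisfies $\limsup_nn^{p/(p+3)}r_n^*>0$. Some fixed deterministic ordering has $r_n^*=O(n^{-p/(p+3)})$.*

*(iii) Every fixed orthant ordering satisfies $\limsup_n(n/\log n)^{p/(p+3)}r_n^*=\infty$. For each $\epsilon>0$, some fixed orthant ordering has $r_n^*=O\big((n/\log^{1+\epsilon}n)^{-p/(p+3)}\big)$.*

*(iv) Random orderings that may depend on $n$ satisfy $r_n^*\ge c\,n^{-p/(p+1)}$ for large $n$. This order is attained by random projections depending on $n$.*

**Proof.** The upper bounds balance (6) against a truncation error, and the lower bounds follow from Lemma 4.

On the ball, $D\le D_m+R^2\lambda_{m+1}$. Hence (6) implies
$$r_n^*\le K\big(n^{-1}a_m^{-2}+m^{-p}\big).$$
The four upper bounds follow from the choices below.

| Case | Construction | $a_j$ | Order of $m$ |
|---|---|---|---|
| (i) | Theorem 2 | $m^{-3/2}\sqrt{\log(em)}\,\mathbf 1\{j\le m\}$ | $(n\log n)^{1/(p+3)}$ |
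| (ii) | Theorem 1 | $j^{-3/2}$ | $n^{1/(p+3)}$ |
| (iii) | Theorem 2 | $c_\epsilon\,j^{-3/2}\log^{-(1+\epsilon)/2}(ej)$ | $(n/\log^{1+\epsilon}n)^{1/(p+3)}$ |
| (iv) | Theorem 3 | $m^{-1/2}\mathbf 1\{j\le m\}$ | $n^{1/(p+1)}$ |

For the lower bounds, apply Lemma 4 with $r_n=R^2\lambda_m$, so that (3) lies in the ball. It shows that $r_n^*\ge c\,m^{-p}$ eventually, along any sequence of pairs $(n,m)$ such that $m$ grows at least like a power of $n$ and
$$n\,m^{-p}\kappa_m^2\le c_2, \tag{15}$$
where $c_2>0$ is a constant.

(i) Theorem 1(i) and monotonicity give $\kappa_m^2\le Km^{-3}\log(em)$. Thus (15) holds for large $n$ when $m=\lceil A(n\log n)^{1/(p+3)}\rceil$ and $A$ is a large constant.

(ii) Theorem 1(i) gives $m^3\kappa_m^2\le K$ for infinitely many $m$. For these $m$, take $n=\lfloor c_2m^{p+3}/K\rfloor$.

(iii) Since $\sum_j1/(j\log(ej))=\infty$, Theorem 2(i) gives $m^3(\log m)\kappa_m^2\to0$ along a subsequence. For any $A>0$, (15) eventually holds along it with $n=\lfloor Am^{p+3}\log m\rfloor$. The upper limit in (iii) is then at least $cA^{p/(p+3)}$, with $c$ independent of $A$.

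(iv) Theorem 3(i) gives $\kappa_m^2\le K/m$. Take $m=\lceil An^{1/(p+1)}\rceil$ with $A$ large. ∎

## 5. Final comments

Reducing the residual process to one parameter yields a Wiener limit for every ordering, at a polynomial cost in power. For the exponential covariance kernel in the simulations of [8], we have $p=2$. In our model, the best fixed deterministic ordering then detects squared departures of order $n^{-2/5}$. No fixed family of orthants in the eigenbasis reaches this rate, and tuning the orthants to $n$ gives only $(n\log n)^{-2/5}$. A single random projection, suitably scaled for the sample size, reaches $n^{-2/3}$.

The constructions concern the norm statistic $T_n$ and linear alternatives, and they use the known operator $C$. The lower bounds also cover the projected statistic, by Remark 1. They remain valid over any larger class of alternatives that contains (3).

Nested orthants in other orthonormal bases are subject to Theorem 1, but we have not determined their exact criterion. Composite null hypotheses, orderings learned from the data and optimal constants are not treated here.

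## Appendix A. Proof of Lemma 3

Put $U_i=u(Y_i)$, $\Delta=\Gamma-\Gamma_0$ and $\Lambda=(1+\rho)/(1-\rho)$. Since $\Gamma^kC\Gamma^{*k}\preceq\rho^{2k}C$, linear functionals of $Y_0$ and $Y_k$ have correlation at most $\rho^k$. The Gaussian maximal correlation theorem and Nelson's hypercontractivity theorem (see [11, Chapters 5 and 10]) then give, for $k\ge1$, square-integrable $f$ and Borel sets $A$,
$$|\operatorname{Cov}(f(Y_0),f(Y_k))|\le\rho^k\operatorname{Var}f(Y_0),\qquad P(Y_0\in A,\,Y_k\in A)\le P(Y_0\in A)^{1+1/\Lambda}. \tag{16}$$

Write $V_n(t)=M_n(t)+Q_n(t)+\sqrt n\,Sb(t)$, where
$$M_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\mathbf 1\{U_{i-1}\le t\},\qquad Q_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\Delta Y_{i-1}\mathbf 1\{U_{i-1}\le t\}-Sb(t)\big).$$
Let $p_n(I)$ be the fraction of $U_0,\dots,U_{n-1}$ that fall in $I$. The first bound in (16), applied coordinatewise, yields
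$$\mathbb E\|Q_n(I)\|^2\le\Lambda\,\mathbb E\big[\|\Delta Y_0\|^2\mathbf 1\{U_0\in I\}\big],\qquad\operatorname{Var}p_n(I)\le\Lambda|I|/n. \tag{17}$$

*(a)* Choose $t$ with $\|Sb(t)\|=\delta$. We have $\mathbb E\|M_n(t)\|^2\le\tau$ and $\mathbb E\|Q_n(t)\|^2\le\Lambda D(\Gamma)\le4\Lambda\tau$. If $\sqrt n\,\delta\ge2c_\alpha$, then $T_n\le c_\alpha$ forces $\|M_n(t)+Q_n(t)\|\ge\sqrt n\,\delta/2$, and Chebyshev's inequality applies. Otherwise the claim is trivial for $K\ge4c_\alpha^2$.

*(b)* Let $J=\lceil3\Lambda\log_2n\rceil$, and let $\mathcal D_J$ be the dyadic grid of mesh $2^{-J}$. By (16), two of $U_0,\dots,U_{n-1}$ fall in the same cell with probability at most $n^22^{-J/\Lambda}\le1/n$. Outside this event, $V_n$ takes all its values on $\mathcal D_J$.

For $t\in\mathcal D_J$, the interval $(0,t]$ is a disjoint union of dyadic intervals, at most one of each length. By (17),
$$\mathbb E\max_{\mathcal D_J}\|Q_n\|\le\sum_{l=0}^J\Big(\sum_{|I|=2^{-l}}\mathbb E\|Q_n(I)\|^2\Big)^{1/2}\le(J+1)\sqrt{\Lambda D(\Gamma_n)}\to0 .$$
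The asserted inequality therefore holds with $T_n'=\max_{\mathcal D_J}\|M_n\|$.

It remains to find the limit of $T_n'$. The Rosenthal inequality for Hilbert-valued martingale differences $d_i$ (see [15]) states that
$$\mathbb E\Big\|\sum_id_i\Big\|^4\le K\,\mathbb E\Big(\sum_i\mathbb E[\|d_i\|^2\mid\mathcal F_{i-1}]\Big)^2+K\sum_i\mathbb E\|d_i\|^4 .$$
With (17) and $\mathbb E\|\varepsilon_1\|^4\le3\tau^2$, it gives $\mathbb E\|M_n(I)\|^4\le K(|I|^2+|I|/n)$. For fixed $k\le J$, dyadic chaining yields
$$0\le\mathbb E\Big[T_n'-\max_{\mathcal D_k}\|M_n\|\Big]\le K\sum_{l=k+1}^J\big(2^{-l}+n^{-1}\big)^{1/4}\le K\big(2^{-k/4}+Jn^{-1/4}\big). \tag{18}$$

The predictable covariance of $M_n(s)$ and $M_n(t)$ is $C_{\Gamma_n}\,p_n((0,\min(s,t)])$. It converges in probability to $C_{\Gamma_0}\min(s,t)$, by (17) and because $\Gamma_nC^{1/2}\to\Gamma_0C^{1/2}$ in Hilbert–Schmidt norm. Lyapunov's condition holds with fourth moments. The martingale central limit theorem [9, Corollary 3.1] thus applies to any finite set of coordinates.

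The coordinates of $M_n(t)$ beyond the first $d$ have total second moment at most $\sum_{j>d}\lambda_j$, uniformly in $n$. Hence $(M_n(t))_{t\in\mathcal D_k}$ converges in law to $(W(t))_{t\in\mathcal D_k}$. Letting $k\to\infty$, and using (18) and the continuity of $W$, completes the proof. ∎

## Appendix B. Proof of Lemma 2

We follow Nazarov's method [7]. The case $d=1$ is trivial. For $d\ge2$, parametrize $\gamma$ at constant speed on $[0,1]$, and choose $k$ with $2^k\le d/2<2^{k+1}$. Let $G$ be a standard Gaussian vector in the orthogonal complement of the points $\gamma(i2^{-k})$, $1\le i\le2^k$. This subspace has dimension at least $d/2$.

For $l\ge1$ and each dyadic interval $I$ of length $2^{-k-l}$, the event
$$|\langle G,\gamma(I)\rangle|\le4lL2^{-k-l}$$
has probability at least $1-e^{-8l^2}$. By Šidák's inequality [18], the Gaussian measure of an intersection of centered slabs is at least the product of their measures. All these events therefore hold together with probability at least
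$$\exp\Big(-d\sum_{l\ge1}2^le^{-8l^2}\Big)\ge e^{-d/100}.$$
On the other hand,
$$P(\|G\|^2\le d/16)\le e^{d/16}\,\mathbb Ee^{-\|G\|^2}\le e^{d/16}3^{-d/4}\le e^{-d/5}.$$
So some value of $G$ lies in all the slabs and has $\|G\|\ge\sqrt d/4$. Dyadic expansion of $t$ gives
$$\max_t|\langle G,\gamma(t)\rangle|\le4L2^{-k}\sum_{l\ge1}l2^{-l}\le32L/d .$$
Take $\theta=G/\|G\|$. ∎
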